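# The error bound of the kernel convex hull SVM: a counterexample and a short proof of the corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract**
Gu, Ni, Fan and Wang claim that a pinball-loss support vector machine (SVM) trained on the vertices of an $\varepsilon$-approximate kernel convex hull is within $2C\sqrt{C\varepsilon}$ of optimal for the full objective. We show that this claim is false as stated, even for the Gaussian kernel. Its proof uses an unstated lifting condition on the dual solution, which is an explicit hypothesis in the earlier hinge-loss theorem of Nandan, Khargonekar and Talathi. With that condition, the natural vertex weights and pinball parameter $0\le\tau\le1$, we prove the bound with the same constant by applying one inequality twice. Without the condition, the worst-case error for the Gaussian kernel has exact order $C^{3/2}\varepsilon^{1/4}$, for the same weights and $\tau$, $C\ge24$ and small $\varepsilon$.

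**Keywords** Support vector machine · Kernel convex hull · Pinball loss · Error bound

## 1 Introduction

Training a kernel SVM on a large dataset is expensive. One remedy is to keep a few points whose convex hull in the kernel space approximates each class, and to train on these alone. The SKCHO-SVM method of Gu et al. [1] does this with the pinball loss.

Let $F_1$ be the objective on all points and $F_2$ the objective on the retained vertices, with minimizers $\theta_1$ and $\theta_2$. Let $C$ be the regularization parameter and $\varepsilon$ the squared tolerance of the hull. Theorems 3 and 4 of [1] assert, respectively,

$$F_1(\theta_1)-F_2(\theta_2)\le C\sqrt{C\varepsilon},\tag{A}$$

$$F_1(\theta_2)-F_1(\theta_1)\le 2C\sqrt{C\varepsilon}.\tag{B}$$

Statement (B) is the main theorem, since it says that the reduced classifier is nearly optimal for the original problem.

However, **(B) is false as stated, so it has no proof at that strength.** We refute it and give a short proof of the corrected statement. Throughout, $0\le\tau\le1$, and $F_2$ carries the vertex weights used in the proofs of [1]. The results are as follows.

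1. Statement (A) holds with no further hypothesis (Theorem 1).
2. Statement (B) holds under the lifting condition that its proof in [1] tacitly uses (Theorem 2).
3. For the Gaussian kernel and without that condition, the left side of (B) is at most $C^{3/2}(\sqrt\varepsilon+\sqrt2\,\varepsilon^{1/4})$ (Theorem 3).
4. For $C\ge24$ and all small $\varepsilon$, some six-point dataset with the Gaussian kernel makes the left side of (B) at least $C^{3/2}\varepsilon^{1/4}/60$, with or without the weights (Theorem 4).

Section 2 reviews earlier work, and Sect. 3 fixes the setting. The upper bounds are proved in Sect. 4 and the counterexamples in Sect. 5. Section 6 concludes.

## 2 Related works

The pin-SVM of Huang et al. [2] uses the loss

$$L(u)=\max\{u,-\tau u\}=\max_{-\tau\le s\le1}su,\tag{1}$$

which is the hinge loss when $\tau=0$. The restriction $\tau\le1$ is also needed in Eq. (24) of [1], whose experiments use $\tau=0.05$.

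The closest work is that of Nandan et al. [3], which contains the simplest earlier proofs known to us. Their Corollaries 3 and 4 are (A) and (B) for the hinge loss. They introduce a third SVM objective $F_3$, compare it with $F_1$ and $F_2$ in two theorems, and identify its dual objective with that of $F_2$ through a linear map $h$. They then apply strong duality to both problems and import the bound $\|w\|\le\sqrt C$ from [4]. They warn that a feasible dual point of $F_2$ need not have a feasible preimage under $h$, and their Corollary 4 assumes that the optimal one does. The proof in [1] follows the same route, but takes such a preimage for granted just before its Eq. (25).

The map $h$, the lifting condition and the Cauchy–Schwarz estimate of the hull error below are all due to [3]. Our simplification is to work directly with the slopes $s$ in (1). This removes $F_3$, its minimizer, its dual and both comparison theorems. The norm bound of [4] is reproved by a standard scaling argument.

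Splitting a point among vertices with barycentric weights is also the basis of dual quantization [5]. Theorem 3 uses the usual quantization estimate of a Lipschitz function by the mean displacement. For SVMs trained on cluster centroids, Park and Klabjan [6] prove exactness when no cluster is split by its margin hyperplane. Our counterexamples exploit the same kink of the loss at the margin.

## 3 Scalable kernel convex hull SVM

### 3.1 Scalable kernel convex hull

Let $z_i=\phi(x_i)$, $1\le i\le N$, be points of a real Hilbert space, with labels $y_i=\pm1$. The index $t$ runs over the subset of points retained as vertices.

**Definition 1** (scalable kernel convex hull [1, 3]). The vertices form a hull with tolerance $\varepsilon$ if

$$z_i=\sum_t\gamma_{it}z_t+\delta_i,\qquad\|\delta_i\|^2\le\varepsilon\qquad(1\le i\le N),\tag{2}$$

where $\gamma_{it}\ge0$, $\sum_t\gamma_{it}=1$, and $\gamma_{it}=0$ unless $y_t=y_i$. Each vertex represents itself.

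### 3.2 Full and reduced classifiers

For $\theta=(w,b)$, put $r_i(\theta)=1-y_i(\langle w,z_i\rangle+b)$. With $C>0$ and $\beta_t=\sum_i\gamma_{it}$, define

$$F_1(\theta)=\frac12\|w\|^2+\frac CN\sum_iL(r_i(\theta)),\qquad F_2(\theta)=\frac12\|w\|^2+\frac CN\sum_t\beta_tL(r_t(\theta)).$$

Let $\theta_k=(w_k,b_k)$ be any minimizer of $F_k$.

The weights $\beta_t$ are missing from Eq. (17) of [1], but they are used in its Eq. (21) and appear in [3]. We call the version with every $\beta_t$ replaced by $1$ *unweighted*. Section 5.2 shows that even (A) fails for that version.

### 3.3 The lifting condition

The dual of the reduced problem maximizes

$$D(\alpha)=\inf_\theta\Big\{\frac12\|w\|^2+\sum_t\alpha_tr_t(\theta)\Big\}\quad\text{over}\quad-\frac{\tau C\beta_t}N\le\alpha_t\le\frac{C\beta_t}N .$$

This is the usual SVM dual objective. It equals $\sum_t\alpha_t-\frac12\|\sum_t\alpha_ty_tz_t\|^2$ if $\sum_t\alpha_ty_t=0$, and $-\infty$ otherwise. A *dual solution* is a feasible $\alpha$ with $D(\alpha)=F_2(\theta_2)$. Put

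$$h_t(s)=\frac CN\sum_is_i\gamma_{it}.$$

**Definition 2** (lifting condition [3]). Some dual solution equals $h(s)$ with $s\in[-\tau,1]^N$.

For $\tau=0$ this is the hypothesis of [3, Corollary 4], whose variables are $Cs_i/N$.

## 4 Performance analysis

Write $\eta=C\sqrt{C\varepsilon}$.

**Lemma 1.** $\|w_1\|\le\sqrt C$ and $\|w_2\|\le\sqrt C$.

*Proof.* Each objective has the form $\frac12\|w\|^2+R(\theta)$, where $R\ge0$ is convex and $R(0)=C$. Comparing a minimizer $\theta$ with $\lambda\theta$, $0<\lambda<1$, gives

$$\tfrac12(1-\lambda^2)\|w\|^2\le R(\lambda\theta)-R(\theta)\le(1-\lambda)\big(C-R(\theta)\big)\le(1-\lambda)C.$$

Divide by $1-\lambda$ and let $\lambda\to1$. ■

By (2), $r_i(\theta)-\sum_t\gamma_{it}r_t(\theta)=-y_i\langle w,\delta_i\rangle$. Multiply by $Cs_i/N$, sum over $i$, and use Cauchy–Schwarz and Lemma 1. For every $s\in[-\tau,1]^N$ and $\theta\in\{\theta_1,\theta_2\}$ we get

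$$\Big|\frac CN\sum_is_ir_i(\theta)-\sum_th_t(s)r_t(\theta)\Big|\le\eta.\tag{3}$$

The next two theorems use the two sides of (3).

**Theorem 1.** For $0\le\tau\le1$ and the weighted $F_2$, we have $F_1(\theta_1)\le F_1(\theta_2)\le F_2(\theta_2)+\eta$. In particular, (A) holds.

*Proof.* The first inequality is the optimality of $\theta_1$. For the second, choose $s_i\in[-\tau,1]$ with $s_ir_i(\theta_2)=L(r_i(\theta_2))$. By (3), and then by $s_ir_t\le L(r_t)$,

$$F_1(\theta_2)\le\frac12\|w_2\|^2+\sum_th_t(s)r_t(\theta_2)+\eta\le F_2(\theta_2)+\eta.\qquad■$$

**Theorem 2.** For $0\le\tau\le1$ and the weighted $F_2$, the lifting condition implies (B).

*Proof.* Let $h(s)$ be a dual solution with $s\in[-\tau,1]^N$. By the definition of $D$, then (3), and then $s_ir_i\le L(r_i)$,

$$F_2(\theta_2)\le\frac12\|w_1\|^2+\sum_th_t(s)r_t(\theta_1)\le F_1(\theta_1)+\eta.$$

Theorem 1 now gives $F_1(\theta_2)\le F_1(\theta_1)+2\eta$. ■

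Without the lifting condition, we can bound the error by the distance from the points to the vertices that represent them.

**Theorem 3.** Let $0\le\tau\le1$, let $F_2$ be weighted, and put $\rho=\frac1N\sum_{i,t}\gamma_{it}\|z_i-z_t\|$. Then

$$F_1(\theta_2)-F_1(\theta_1)\le C^{3/2}(\sqrt\varepsilon+\rho).$$

In particular, (B) holds if $\rho\le\sqrt\varepsilon$. If all $\|z_i\|=1$, as for the Gaussian kernel, then $\rho\le\sqrt2\,\varepsilon^{1/4}$.

*Proof.* The loss is 1-Lipschitz, so Lemma 1 gives

$$F_2(\theta_1)-F_1(\theta_1)=\frac CN\sum_{i,t}\gamma_{it}\big[L(r_t(\theta_1))-L(r_i(\theta_1))\big]\le C^{3/2}\rho .$$

Combine this with $F_1(\theta_2)\le F_2(\theta_2)+\eta\le F_2(\theta_1)+\eta$. For unit vectors, (2) gives

$$\sum_t\gamma_{it}\|z_i-z_t\|^2=2-2\langle z_i,z_i-\delta_i\rangle=2\langle z_i,\delta_i\rangle\le2\sqrt\varepsilon,$$

and Cauchy–Schwarz yields $\rho^2\le2\sqrt\varepsilon$. ■

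For $\tau>1$, the same proofs give Theorems 1–3 with the error terms multiplied by $\tau$.

## 5 Counterexamples

Both examples have three points per class. The reduced problem discards the middle point, and with it the kink of the loss that the full problem would use.

### 5.1 Datasets and settings

The positive points are $a-d,\ a,\ a+d\in\mathbb R$, where $0<d<a$. The negative points are their reflections in $0$. The two outer points of each class are the vertices, and the middle point has coefficients $\frac12,\frac12$. Thus $N=6$ and $\beta_t=\frac32$. We use the linear or the Gaussian kernel, both of which satisfy $K(-x,-x')=K(x,x')$.

Put

$$\psi(x)=\tfrac12(\phi(x)-\phi(-x)),\qquad\chi(x)=\tfrac12(\phi(x)+\phi(-x)),\qquad\psi_j=\psi(a+jd).$$

The symmetry of $K$ gives $\langle\psi(x),\chi(x')\rangle=0$. The residuals $r$ of a positive point $x$ and of its reflection are

$$1-\langle w,\psi(x)\rangle\mp\big(\langle w,\chi(x)\rangle+b\big).$$

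Convexity of $L$ therefore gives $F_k(w,b)\ge G_k(w)$, where

$$G_1(w)=\frac12\|w\|^2+\frac C3\sum_{j=-1}^1L(1-\langle w,\psi_j\rangle),\qquad G_2(w)=\frac12\|w\|^2+Cp\sum_{j=\pm1}L(1-\langle w,\psi_j\rangle).$$

Here $p=\frac12$ in the weighted version and $p=\frac13$ in the unweighted one. Equality $F_k=G_k$ holds when $b=0$ and $w$ lies in the span of the $\psi_j$.

Suppose that $v$ lies in this span and minimizes the strictly convex function $G_2$. Every minimizer of $F_2$ satisfies $G_2(w_2)\le F_2(\theta_2)\le F_2(v,0)=G_2(v)$, so $w_2=v$. Hence, for every real $\lambda$,

$$F_1(\theta_2)-F_1(\theta_1)\ge G_1(v)-G_1(\lambda v).\tag{4}$$

### 5.2 Linear kernel

Take $\phi(x)=x$, positive points $1,2,3$, and $C=\frac23$. The hull is exact, so $\varepsilon=0$. The subdifferential of $G_2$ at $v=\frac13$ is

$$\big\{\tfrac13-\tfrac23p(1+3s):-\tau\le s\le1\big\}.$$

It contains $0$: take $s=0$ if $p=\frac12$, and $s=\frac16$ if $p=\frac13$. So $v$ minimizes $G_2$, and (4) gives

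$$F_1(\theta_2)-F_1(\theta_1)\ge G_1(\tfrac13)-G_1(\tfrac12)=\frac{20}{72}-\frac{17+8\tau}{72}=\frac{3-8\tau}{72}.$$

This is positive for $\tau<\frac38$, including $\tau=0.05$, while the right side of (B) is $0$.

In the unweighted version, $G_1(w)=G_2(w)+\frac29L(1-2w)$. The last term is nonnegative, and it is positive at the unique minimizer of $G_2$. Thus $F_1(\theta_1)\ge\min G_1>\min G_2=F_2(\theta_2)$, and (A) fails as well.

### 5.3 Gaussian kernel

The algorithm of [1] uses the Gaussian kernel, so we give a counterexample in that setting too. We take $K(x,x')=e^{-(x-x')^2/2}$. Other widths follow by rescaling the data.

**Theorem 4.** Fix $0\le\tau\le1$ and $C\ge24$. For every sufficiently small $\varepsilon>0$, there is a six-point dataset in $\mathbb R$ with a Gaussian-kernel hull of tolerance $\varepsilon$ such that

$$F_1(\theta_2)-F_1(\theta_1)\ge\frac1{60}\,C^{3/2}\varepsilon^{1/4}.$$

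This holds for every minimizer $\theta_2$, in both the weighted and the unweighted version. Hence (B) fails even if $2$ is replaced by any other constant.

*Proof.* Use the dataset of Sect. 5.1 with $d=\varepsilon^{1/4}$. All limits are as $d\to0$. Definition 1 is satisfied for small $d$, because

$$\Big\|\phi(a)-\frac{\phi(a-d)+\phi(a+d)}2\Big\|^2=\frac32-2e^{-d^2/2}+\frac12e^{-2d^2}=\frac34d^4+O(d^6).\tag{5}$$

*Choice of $a$.* Let

$$k(x,x')=\langle\psi(x),\psi(x')\rangle=\tfrac12\big(e^{-(x-x')^2/2}-e^{-(x+x')^2/2}\big),\qquad m=\frac{7-5\tau}{12}.$$

Since $\frac16\le m\le\frac7{12}$ and $C\ge24$, we can choose $a>0$ with

$$q:=k(a,a)=\tfrac12\big(1-e^{-2a^2}\big)=\frac1{mC}\le\frac14 .$$

Let $\partial_2$ denote differentiation in the second argument, and put $\kappa=\partial_2k(a,a)/q=ae^{-2a^2}/q$. From $q\le a^2$ and $e^{-2a^2}=1-2q\ge\frac12$ we get

$$\kappa\ge\frac1{2\sqrt q}\ge\sqrt{C/24}.\tag{6}$$

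*The reduced solution.* Let $v=Cp(\psi_{-1}+s\psi_1)$, with $s$ determined by $\langle v,\psi_1\rangle=1$. Then $Cp(1+s)\to1/q=mC$, so $s\to m/p-1$ and $\|v\|^2\to mC$. For both values of $p$,

$$(1-\tau)p\le\frac{1-\tau}2<m<\frac23\le2p.$$

Therefore $-\tau<s<1$ for small $d$.

The function $f(x)=\langle v,\psi(x)\rangle$ equals $Cp\,[k(a-d,x)+s\,k(a+d,x)]$. It satisfies $f(a+d)=1$, and $f'(x)\to\kappa$ uniformly for $|x-a|\le d$. By the mean value theorem,

$$1-\langle v,\psi_j\rangle=(1-j)\kappa d+o(d)\qquad(j=-1,0,1).\tag{7}$$

At $j=-1$ the residual is positive, so the slope of $L$ there is $1$. At $j=1$ the residual is exactly zero, so $s$ is a subgradient of $L$ there. Thus $0=v-Cp(\psi_{-1}+s\psi_1)\in\partial G_2(v)$, and $v$ minimizes $G_2$.

*A better classifier for the full problem.* Take $\lambda=1+\kappa d$. By (7), the residuals of $\lambda v$ are $-j\kappa d+o(d)$. Passing from $v$ to $\lambda v$ therefore lowers the sum of the three losses from $3\kappa d+o(d)$ to $(1+\tau)\kappa d+o(d)$. It raises $\frac12\|w\|^2$ by $mC\kappa d+o(d)$. Hence

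$$G_1(v)-G_1(\lambda v)=C\kappa d\Big(\frac{2-\tau}3-m\Big)+o(d)=\frac{1+\tau}{12}\,C\kappa d+o(d).$$

The theorem follows from (4), (6) and $12\sqrt{24}<60$. ■

These are the vertices that Steps 2–5 of Algorithm 1 in [1] select. In each class, the ball with the two outer points as a diameter has radius asymptotic to $d$. By (5), the middle point is within $d^2$ of its center. So this ball is the minimum enclosing ball, and only the outer points lie on its boundary. The middle point then passes the tolerance test and is discarded.

## 6 Conclusion

The main bound of [1] is false without a further hypothesis. With the vertex weights, $0\le\tau\le1$ and the lifting condition of [3], it follows from two applications of inequality (3). Without the lifting condition, Theorems 3 and 4 place the worst-case Gaussian-kernel error between $\frac1{60}C^{3/2}\varepsilon^{1/4}$ and $(1+\sqrt2)\,C^{3/2}\varepsilon^{1/4}$, for $C\ge24$ and small $\varepsilon$. We have not determined the best constant. These are worst-case statements about the training objective, and they do not bear on the accuracies measured in [1].
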